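# A Sharp Lower Bound for the Largest Singular Value Two-Sample Test in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample test of Fu, Hu, Keita and Liu fits a block model to each of two networks separately, and compares the largest singular value of the pooled residual with the Tracy–Widom distribution. Its null theory rests on exact recovery of the communities. We determine how far this requirement can be relaxed for two balanced communities with fixed density and fixed signal strength $\theta$, where $\theta=1$ is the Kesten–Stigum threshold. We allow all separate fits of rank at most $n^{1/2-\tau}$ and spectral error $O_p(\sqrt n)$, including the block means of any labelling with at most that many classes. For every such fit the singular value is at least $\rho(\theta)-o_p(1)$, with $\rho$ explicit, and polynomial-time fits come arbitrarily close to this bound. The bound exceeds the bulk edge exactly when $1/\sqrt2<\theta<\theta_*\approx1.129$. In this window the type I error tends to one, whichever community detection method is used. Outside the closed window, at density $1/2$, we construct fits for which the Tracy–Widom limit holds.

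## 1 Introduction

The stochastic block model of Holland et al. [14] is the standard model for networks with communities. Many tests for it examine the spectrum of the adjacency matrix after a fitted mean has been removed. Bickel and Sarkar [3] and Lei [19] obtained Tracy–Widom limits for such residuals. Recent work has re-examined the plug-in error and the admissible number of communities [15], and has developed other eigenvalue statistics [23].

For two networks on the same nodes, Ghoshdastidar and von Luxburg [11] used the difference of the adjacency matrices. Limits of detection were studied by Gangrade et al. [10] and Jin et al. [16]. Fu, Hu, Keita and Liu [9] use the sum instead. They fit each network separately and centre the sum by the geometric mean of the two fits. Their Tracy–Widom limit is proved on the event that both label vectors are recovered without error, which requires a diverging signal strength.

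This design creates a difficulty that does not arise with one sample. The sum of the networks has $\sqrt2$ times the signal strength available to either fit. It may therefore display communities that neither fit is able to remove. We ask when some choice of separate fits can remove them, and answer the question for two balanced communities of fixed density.

- We find the smallest asymptotic value of the largest singular value over all separate fits of rank at most $n^{1/2-\tau}$ and spectral error $O_p(\sqrt n)$. The lower bound is information-theoretic.
- The test fails for all these fits when $1/\sqrt2<\theta<\theta_*$. This window extends past the Kesten–Stigum threshold, into a range where communities can be estimated.
- At density $1/2$, the Tracy–Widom limit can be restored for every fixed $\theta$ outside the closed window, using $\theta$ as a known parameter. Exact recovery is thus not needed.

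For a constant fit, the transition at $1/\sqrt2$ is the classical outlier transition (see, e.g., [17]). Thresholds for joint spectral analysis of several spiked matrices are given in [24]. To our knowledge, the optimization over separate fits and the threshold $\theta_*$ are new.

The lower bound comes from two test vectors, one for each end of the spectrum. They are built so that a low-rank function of either network cannot tell them apart, and the unknown fits cancel when the two quadratic forms are added. We rely on the mutual information formula of Deshpande et al. [7] and on approximate message passing [5, 21, 22]. We also adapt the incremental channel of Guo et al. [12], resolvent identities from free and conditionally free probability [2, 4, 18], the splitting of data by added noise [20], and eigenvalue sticking [17].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_1\ge\dots\ge\lambda_n$ are eigenvalues, and $\sigma_1$ is the largest singular value. We write $\mathbf 1$ for the vector of ones and $J=\mathbf 1\mathbf 1^\top$. The abbreviation w.h.p. means with probability tending to one.

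Section 2 states the results, Section 3 evaluates them numerically, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Separately Fitted Two-Sample Tests

Fix $p\in(0,1)$ and $\theta>0$. Let the labels $g_1,\dots,g_n$ be independent uniform signs. Given $g$, let $\mathcal X$ and $\mathcal Y$ be independent adjacency matrices with independent edges, no loops, and edge probabilities
$$
P_{ij}=p+\theta g_ig_j\sqrt{p(1-p)/n}. \tag{1}
$$
The null hypothesis of [9] holds, and Assumptions 1 and 2 there hold w.h.p. All probabilities below include the randomness of $g$.

Given fits $\widehat P^x$ and $\widehat P^y$, put $\widehat P_{ij}=(\widehat P^x_{ij}\widehat P^y_{ij})^{1/2}$. The residual matrix of [9] has zero diagonal and entries
$$
\tilde A_{ij}=\frac{\mathcal X_{ij}+\mathcal Y_{ij}-2\widehat P_{ij}}{\sqrt{2(n-1)\widehat P_{ij}(1-\widehat P_{ij})}}.
$$
Undefined entries may be given any value. The test rejects when $T_n=n^{2/3}[\sigma_1(\tilde A)-2]$ exceeds the upper $\alpha/2$ quantile of the Tracy–Widom law $TW_1$.

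**Assumption 1 (separate fits).** *The matrix $\widehat P^x$ is a function of $(\mathcal X,\mathcal R)$ and $\widehat P^y$ is a function of $(\mathcal Y,\mathcal R)$, where $\mathcal R$ is an independent random seed. Both are symmetric with entries in $[0,1]$. For some fixed $\tau>0$ both have rank at most $n^{1/2-\tau}$, and*
$$\|\widehat P^x-P\|+\|\widehat P^y-P\|=O_p(\sqrt n).$$

The fits may use $p$ and $\theta$, and their computational cost is unrestricted. The block means used in [9] satisfy Assumption 1 for *every* label estimator with at most $n^{1/2-\tau}$ classes. Indeed, if $\Pi$ projects onto the vectors that are constant on classes, the block means differ from $pJ+\Pi(\mathcal X-pJ)\Pi$ by $O(1)$ in norm.

### 2.1 The Asymptotic Lower Bound

Let $\psi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$, with $Z$ standard normal. Let $q$ be the largest solution of $q=\psi(\theta^2q)$. It is the Bayes-optimal overlap from one network, and it vanishes exactly when $\theta\le1$. Put $\mu=\theta(1-q)$ and
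$$
\Delta(r)=2\mu^2r(2+r-q)-(1+q)\{2+r(1+q)\}.
$$
This convex quadratic is negative at $0$, so it has one positive root $r_0$. Define
$$
\rho(\theta)=\sqrt{r_0\wedge1}+1/\sqrt{r_0\wedge1}.
$$

**Theorem 1.** *In model (1), every pair of fits satisfying Assumption 1 has*
$$\sigma_1(\tilde A)\ge\rho(\theta)-o_p(1).$$

We have $\rho(\theta)>2$ exactly when $\Delta(1)>0$.

**Proposition 1.** *The equation*
$$2\theta^2(1-q)^2(3-q)=(1+q)(3+q)$$
*has exactly two positive solutions, $1/\sqrt2$ and a number $\theta_*\in(1,1.16)$. The quantity $\Delta(1)$ is positive between them and negative outside.*

**Corollary 1.** *If $1/\sqrt2<\theta<\theta_*$ in model (1), then under Assumption 1 the type I error tends to one. The same holds for any critical value for $\sigma_1(\tilde A)$ that tends to $2$ in probability.*

### 2.2 The Asymptotic Null Distributions

We now construct fits that match the bound. For $\theta\le1$ we use a single block and its mean.

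For $\theta>1$, put $\nu=\sqrt{np(1-p)}$ and $H=(\mathcal X-pJ)/\nu$, and let $\hat v$ be the leading unit eigenvector of $H$. Set $q_1=1-\theta^{-2}$ and $q_{k+1}=\psi(\theta^2q_k)$. Starting from $u^1=\sqrt{nq_1}\,\hat v$ and $f^1=Hu^1-u^1/\theta$, the message passing iteration of [22] is
$$
u^{k+1}=\tanh(\theta f^k),\qquad f^{k+1}=Hu^{k+1}-\theta(1-q_{k+1})u^k. \tag{2}
$$
Our fit has constant parameters $\epsilon$, $k$, $t$ and is computed as follows.

1. Form $\mathcal X^-$ by replacing each edge indicator, independently with probability $\epsilon$, by a fresh Bernoulli$(p)$ variable. This network follows (1) with signal strength $(1-\epsilon)\theta$.
2. Run (2) on $\mathcal X^-$ with that signal strength. Fix a finite partition of the line into intervals, symmetric about $0$. Label node $i$ by the interval containing $f^k_i$.
3. Compute the block means of the original $\mathcal X$ for these labels. Subtract $t\nu\hat e\hat e^\top$, where $\hat e=\Pi u^k/\|\Pi u^k\|$, and truncate the entries to $[0,1]$.

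The network $\mathcal Y$ is treated in the same way, independently. These fits have a bounded number of blocks and satisfy Assumption 1. For $t=0$ they are plain block means.

**Theorem 2.** *In model (1), for every $\delta>0$ the parameters can be chosen so that $\sigma_1(\tilde A)\le\rho(\theta)+\delta$ w.h.p.*

**Theorem 3.** *In model (1), let $p=1/2$, and let $\theta<1/\sqrt2$ or $\theta>\theta_*$. The parameters can be chosen so that*
$$
n^{2/3}[\lambda_1(\tilde A)-2]\xrightarrow{d}TW_1,\qquad n^{2/3}[-\lambda_n(\tilde A)-2]\xrightarrow{d}TW_1.
$$
*In particular, the asymptotic type I error is at most $\alpha$. One may take $t=0$ whenever*
$$
\sqrt2\,\mu(3-q)<3+q, \tag{3}
$$
*which holds for all $\theta\ge1.18$.*

Under (3), the statistic is exactly that of [9], and only the label estimator has changed.

## 3 Numerical Example

The following values come from quadrature of $\psi$ and are not used in the proofs.

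| $\theta$ | 0.707 | 0.8 | 0.9 | 1 | 1.046 | 1.088 | 1.129 |
|---|---|---|---|---|---|---|---|
| $q$ | 0 | 0 | 0 | 0 | 0.091 | 0.169 | 0.243 |
| $\rho(\theta)$ | 2 | 2.015 | 2.058 | 2.121 | 2.050 | 2.013 | 2 |

Thus $\theta_*\approx1.129$. At this point the sign of the message passing estimate still misplaces about 29% of the nodes. Condition (3) holds from about $\theta=1.14$, so plain block means lose at most about one percent in signal strength.

## 4 Discussion

In model (1), the exact recovery hypothesis of [9] can be replaced by a constant signal strength, but it cannot be dropped. The obstruction comes from fitting separately and then pooling. It does not affect statistics based on $\mathcal X-\mathcal Y$, in which the common mean cancels.

Theorems 1 and 2 cover every fixed density, but the limit law is proved only for $p=1/2$. At other densities the fitted variances have errors of order $n^{-1/2}$, which our edge argument does not control. We do not treat the limit law at the two endpoints, sparse networks, more than two communities, or power. The exact threshold for plain block means also remains open.

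## 5 Appendix

Limits of random quantities are in probability, and $o_p(1)$ for vectors and matrices refers to the norm. We write $\tilde O_p(a_n)$ for a quantity bounded by $n^\epsilon a_n$ with probability at least $1-n^{-D}$, for all fixed $\epsilon,D>0$ and large $n$. Put
$$
v=\frac{g}{\sqrt n},\qquad H_x=\frac{\mathcal X-pJ}{\nu},\qquad L_x=\frac{\widehat P^x-pJ}{\nu},\qquad R=H_x+H_y-L_x-L_y.
$$
Objects with index $y$ are defined analogously.

Write $\mathcal X_{ij}=1\{\Omega^x_{ij}\le P_{ij}\}$ for $i<j$, with independent uniform variables $\Omega^x_{ij}$, $i\le j$. Let $W_x$ be the symmetric matrix with entries $(1\{\Omega^x_{ij}\le p\}-p)/\nu$. It is a Wigner matrix independent of $g$. The two indicators differ with probability $O(n^{-1/2})$, so the matrix Bernstein inequality gives
$$
H_x=\theta vv^\top+W_x+o_p(1).
$$
Let $W=W_x+W_y$ and $\mathcal F_x=\sigma(g,\mathcal R,\Omega^x)$. The fields $\mathcal F_x$ and $\mathcal F_y$ are independent given $(g,\mathcal R)$. For $0<|s|<1$, put
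$$
\omega=s+\frac1s,\qquad z=2s+\frac1s,\qquad \kappa(s)=\frac{(1-q)s}{1-\mu s}.
$$

We use the standard facts that $\|W_x\|\to2$ and $\|W\|\to2\sqrt2$. The spectrum of $H_x$ lies within $o_p(1)$ of $[-2,2]$, except for one eigenvalue near $\theta+1/\theta$ when $\theta>1$. Also $v^\top(\omega-H_x)^{-1}v\to s/(1-\theta s)$ for $s\ne1/\theta$ [17].

The function $\psi$ is increasing and strictly concave, with $\psi'(0)=1$ and $\psi'>(1-\psi)^2$ on $(0,\infty)$ [7, 13]. Hence $q$ is continuous, it is strictly increasing for $\theta\ge1$, and $q_k\to q$. Moreover $1-\psi(\gamma)<1/(1+\gamma)$, which gives
$$
\theta^2(1-q)<1\quad\text{for }\theta>1. \tag{4}
$$
In particular $\mu\le1$ for all $\theta$.

The first four lemmas record known results.

**Lemma 1** ([6], Theorem 2.6). *Let $\varphi$ be smooth and compactly supported, with semicircle mean $\bar\varphi$. Let $a,b$ be unit vectors independent of $W_x$. Then $a^\top\varphi(W_x)b=\bar\varphi\,a^\top b+\tilde O_p(n^{-1/2})$. Suppose also that $\bar\varphi=0$, that $(a,b,D_1,\dots,D_k)$ is independent of $W_x$, and that $\|D_j\|\le C$ and $n^{-1}\operatorname{tr}D_j=\tilde O_p(n^{-1/2})$. Then*
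$$
a^\top\varphi(W_x)D_1\varphi(W_x)\cdots D_k\varphi(W_x)b=\tilde O_p(n^{-1/2}).
$$

The main term in [6] is a sum over non-crossing partitions. A singleton block contributes a factor $\bar\varphi$. A partition without singletons has a block containing two consecutive indices, which contributes a factor $n^{-1}\operatorname{tr}D_j$.

**Lemma 2** ([7], Theorem 1.1). *In model (1), $n^{-1}I(g;\mathcal X)\to i(\theta^2)$, where $i$ does not depend on $p$ and $i'(\theta^2)=(1-q^2)/4$.*

**Lemma 3** ([21], Theorem 1; [5], Theorems 2.1 and 2.3). *Let $\theta>1$ and $\hat v^\top v>0$. Start as in (2), and continue with*
$$u^{k+1}=\varphi_k(f^k),\qquad f^{k+1}=H_xu^{k+1}-\mathbb E[\varphi_k'(F_k)]u^k,$$
*where each $\varphi_k$ is smooth with bounded first and second derivatives. The empirical law of $(g_i,f^1_i,\dots,f^k_i)$ converges weakly, in probability, to that of $(\mathsf g,F_1,\dots,F_k)$. Here $\mathsf g$ is a uniform sign,*
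$$F_j=\theta\,\mathbb E[\mathsf gU_j]\,\mathsf g+Z_j,\qquad U_1=F_1/\theta,\qquad U_{j+1}=\varphi_j(F_j),$$
*and the $Z_j$ are centred jointly Gaussian, independent of $\mathsf g$, with covariances $\mathbb E[U_iU_j]$. The recursion starts from $\mathbb E[\mathsf gU_1]=\mathbb EU_1^2=q_1$.*

The Gaussian case, with convergence of second moments, is in [21]. Universality is in [5], where the spectral start is approximated by power iteration from $g$, so that $g$ may be included in the test function. A change of $H_x$ by $o_p(1)$ changes each iterate by $o_p(\sqrt n)$.

Since $\|f^k\|=O_p(\sqrt n)$, normalized inner products with the bounded vectors $g$, $\mathbf 1$ and $\varphi(f^j)$, for bounded continuous $\varphi$, also converge. For iteration (2) we have $\mathbb E[\mathsf gU_k]=\mathbb EU_k^2=q_k$, and $\|f^k\|^2/n\to\mathbb EF_k^2$ for $k\ge3$. To see the last claim, write
$$\|f^k\|^2=(u^k)^\top H_xf^k-\theta(1-q_k)(u^{k-1})^\top f^k.$$
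Taking $\varphi_k$ to be the identity gives $H_xf^k=f^{k+1}+u^k$, so the right side has the same limit as for Gaussian noise.

**Lemma 4** ([1], Theorem 2.6, Corollaries 2.7 and 2.9). *Let $A$ be deterministic and symmetric with $\|A\|\le C$. Let $N$ be symmetric with independent centred entries, bounded by $C/\sqrt n$, with variances $d(1+\delta_{ij})/n$ for a fixed $d>0$. For $\operatorname{Im}\mathsf z>0$, let $M$ be the unique solution with $\operatorname{Im}M\succ0$ of*
$$
I+\{\mathsf z-A+\tfrac dn(\operatorname{tr}M+M^\top)\}M=0, \tag{5}
$$
*and put $\varrho=\operatorname{Im}\operatorname{tr}M/(\pi n)$. Suppose that the density $\varrho$ has a right edge $z_*$ with square-root decay, and that $M$ is bounded near $z_*$, with constants independent of $n$. Then, for a deterministic unit vector $u$, w.h.p.*
$$
|u^\top\{(A+N-\mathsf z)^{-1}-M\}u|\le n^{0.01}\Big(\sqrt{\frac{\varrho(\mathsf z)}{n\eta}}+\frac1{n\eta}\Big)
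$$
*for all $\mathsf z=z_*+i\eta$ with $n^{-1/2}\le\eta\le1$. Moreover, w.h.p. the largest eigenvalue of $A+N$ in a small fixed neighbourhood of $z_*$ is within $n^{-0.6}$ of $z_*$.*

The next two lemmas describe what a low-rank function of one network can learn.

**Lemma 5.** *If the projection $\Pi$ is a function of $(\mathcal X,\mathcal R)$ and has rank $o(n)$, then $\limsup\mathbb E\|\Pi v\|^4\le q^2$.*

*Proof.* All information quantities are conditional on $\mathcal R$. Fix $\delta>0$. Let $S$ index the point nearest to $\Pi v$ in a $\delta$-net of the unit ball of the range of $\Pi$. The entropy of $S$ is $o(n)$. Using the net point to estimate $v$ gives
$$
\mathcal E:=\mathbb E\big\|vv^\top-\mathbb E[vv^\top\mid\mathcal X,\mathcal R,S]\big\|_F^2\le1-\mathbb E\|\Pi v\|^4+C\delta.
$$
It suffices to prove $\liminf\mathcal E\ge1-q^2$.

Let $B$ be Bernoulli$(p)$, and obtain $B^+$ by flipping $B$ with small probability $\epsilon$. Put $p_+=\mathbb EB^+$ and $\theta_+=\theta/\operatorname{corr}(B,B^+)$. Then
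$$
\theta_+^2-\theta^2=\theta_+^2\,\frac{\epsilon(1-\epsilon)}{p_+(1-p_+)}.
$$
Let $\mathcal X^+$ follow (1) with parameters $(p_+,\theta_+)$. Passing its entries through the channel $B^+\mapsto B$ produces a network with the law of $\mathcal X$, and we use this coupling. Lemma 2 and the chain rule give
$$
I(g;\mathcal X^+\mid\mathcal X,S)\ge I(g;\mathcal X^+)-I(g;\mathcal X)-o(n)=n\{i(\theta_+^2)-i(\theta^2)\}-o(n).
$$

Given $(g,\mathcal X,\mathcal R)$, the entries of $\mathcal X^+$ are independent. By Bayes' rule their means are
$$
c_{ij}+\frac{\epsilon(1-\epsilon)\theta_+g_ig_j}{\sqrt{np_+(1-p_+)}}+O(n^{-1}),
$$
where $c_{ij}\in\{\epsilon,1-\epsilon\}$ depends only on $\mathcal X_{ij}$. The Bernoulli variance $c_{ij}(1-c_{ij})$ is the same in both cases. Subadditivity and a second-order expansion of relative entropy therefore give
$$
I(g;\mathcal X^+\mid\mathcal X,S)\le\frac{\theta_+^2-\theta^2}{2n}\sum_{i<j}\mathbb E\operatorname{Var}(g_ig_j\mid\mathcal X,\mathcal R,S)+O(\sqrt n)=\frac n4(\theta_+^2-\theta^2)\mathcal E+O(\sqrt n).
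$$
Compare the two bounds, and let $n\to\infty$ and then $\epsilon\to0$. ∎

For $\theta\le1$ put $m_x=0$. For $\theta>1$ put $m_x=u^{k_n}/\sqrt n$, using (2) with $\hat v^\top v>0$. Here $k_n\to\infty$ slowly enough that
$$\|m_x\|^2\to q,\qquad v^\top m_x\to q.$$
If $\hat v$ is not uniquely defined, put $m_x=0$. The vector $m_x$ is determined by $\mathcal X$ up to sign, and its entries are at most $n^{-1/2}$ in absolute value. Let $\xi_x=v-m_x$. We omit the index $x$ when only one network is involved.

**Lemma 6.**

(a) *If the projection $\Pi$ is a function of $(\mathcal X,\mathcal R)$ and has rank $o(n)$, then $\Pi\xi\to0$.*

(b) *The spectral measure of $H$ at $\xi$ converges to a measure on $[-2,2]$ whose transform $\int(\omega-x)^{-1}$ equals $\kappa(s)$. For $s\ne1/\theta$,*
$$
m^\top(\omega-H)^{-1}m\to\frac{qs}{(1-\theta s)(1-\mu s)}. \tag{6}
$$

(c) *For continuous $\varphi$, both $\mathbf 1^\top\varphi(H)m$ and $\mathbf 1^\top\varphi(H)v$ are $o_p(\sqrt n)$.*

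*Proof.* For (a), enlarge the range of $\Pi$ to contain $m$. Then $\|\Pi v\|^2=q+\|\Pi\xi\|^2+o_p(1)$, and Lemma 5 applies.

Part (c) for $v$, and all remaining claims for $\theta\le1$, follow from Lemma 1 and the standard facts above. Let $\theta>1$. By (a), $(u^k)^\top\xi=o_p(\sqrt n)$, so
$$
\|u^k/\sqrt n-m\|^2\to q-q_k. \tag{7}
$$
Define polynomials by $p_0=1$, $p_1(x)=x-\mu$ and $p_{j+1}=xp_j-p_{j-1}$. Run (2) up to $f^k$, and then take every further $\varphi$ to be the identity. By (7), for each $j\ge1$ the vector $f^{k+j-1}/\sqrt n$ approximates $p_j(H)m$ as $k\to\infty$. Lemma 3 gives
$$
v^\top p_j(H)m\to\theta^jq,\qquad \mathbf 1^\top p_j(H)m=o_p(\sqrt n),
$$
and these also hold for $j=0$. The second relation proves (c).

By (a), $\xi^\top p_j(H)m\to0$, so also $m^\top p_j(H)m\to\theta^jq$. Since
$$\sum_js^jp_j(x)=\frac{1-\mu s}{s(\omega-x)},$$
we obtain (6) for small $s$. Subtracting (6) from $s/(1-\theta s)$ gives $\kappa(s)$. The spectral measures therefore converge, and the formulas extend analytically. As $\mu\le1$, the function $\kappa$ has no pole in $|s|<1$, so its measure is supported on $[-2,2]$. ∎

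We next combine the two networks. Fix $0<|s|<1/\sqrt2$, and put $G=(z-W)^{-1}$ and $G_x=(\omega-W_x)^{-1}$.

Call a vector $u$ with $\|u\|=O_p(1)$ **$x$-null** if $\Pi u\to0$ for every $\mathcal F_x$-measurable projection $\Pi$ of rank at most $n^{1-c}$, for every fixed $c>0$. This property is preserved under multiplication by $\mathcal F_x$-measurable matrices of norm $O_p(1)$.

**Lemma 7.** *Let $a$ be $\mathcal F_x$-measurable and $b$ be $\mathcal F_y$-measurable, both of norm $O_p(1)$. Then $Ga-G_xa$ and $Gb-s^{-1}G_xG_yb$ are $x$-null.*

*Proof.* First let $|s|$ be small, and put $A_x=G_x-s$. After a smooth cutoff outside $[-3,3]$, this is a function of $W_x$ with semicircle mean zero and norm $O(s^2)$. From $z-W=G_x^{-1}+G_y^{-1}-s^{-1}$ we get
$$
G=s^{-1}G_x\sum_{k\ge0}s^{-2k}(A_yA_x)^kG_y.
$$
It thus suffices to treat $u=(A_yA_x)^kb$ with $k\ge1$, and $u=(A_yA_x)^kA_ya$ with $k\ge0$, for unit vectors $a,b$.

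Let $u'$ be a conditionally independent copy of $u$ given $\mathcal F_x$, built from $A_y'$ and $b'$. In the first case,
$$
u^\top u'=b^\top A_xA_y\cdots A_x(A_yA_y')A_x\cdots A_y'A_xb'.
$$
The normalized traces of $A_y$, $A_y'$ and $A_yA_y'$ are $\tilde O_p(n^{-1/2})$, by the first part of Lemma 1. The second part, applied to $W_x$, gives $u^\top u'=\tilde O_p(n^{-1/2})$. In the second case, condition on $\mathcal F_x$ and $u'$, and apply Lemma 1 to $W_y$ to get the same bound. Consequently
$$
\mathbb E\|\Pi u\|^2\le n^{(1-c)/2}\,\mathbb E\big\|\mathbb E[uu^\top\mid\mathcal F_x]\big\|_F\le n^{(1-c)/2}\{\mathbb E(u^\top u')^2\}^{1/2}\to0.
$$

Now let $u(s)$ be either vector in the statement. On any disc $|s|\le s_0<1/\sqrt2$, the function $u(s)^\top\Pi u(s)$ is w.h.p. analytic, and it is uniformly $O_p(1)$. It tends to zero on a real interval. Vitali's theorem, applied along almost surely convergent subsequences, completes the proof. ∎

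Call an $\mathcal F_x$-measurable vector $a$ **regular** if $\|a\|=O_p(1)$, $\mathbf 1^\top a=o_p(\sqrt n)$, and its law given $(g,\mathcal R)$ is invariant under permutations preserving $g$. The same definition applies to $\mathcal F_y$.

By Lemma 6(c), the vectors $\varphi_1(H_x)v+\varphi_2(H_x)m_x$ are regular. So are their images under $G_x$, because $G_x$ is approximated by polynomials in $H_x-\theta vv^\top$.

**Lemma 8.** *Let $a$ and $b$ be regular for $\mathcal F_x$ and $\mathcal F_y$ respectively, with $v^\top a$ and $v^\top b$ both equal to $h+o_p(1)$. Put*
$$
\bar w=(\omega-W_x)a+(\omega-W_y)b-hv/s,\qquad w=G\bar w.
$$
*Then $w-a$ is $x$-null, $w-b$ is $y$-null, and*
$$
w^\top(z-W)w=Q(a,b)+o_p(1),\qquad Q(a,b):=a^\top(\omega-W_x)a+b^\top(\omega-W_y)b-h^2/s.
$$
*The errors are uniform over bounded linear combinations of finitely many regular vectors that satisfy the constraint.*

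*Proof.* Up to $o_p(1)$, the vector $b-(v^\top b)v$ equals the projection $b_0$ of $b$ onto $\{v,\mathbf 1\}^\perp$. Truncate $b_0$ to bounded norm. Permutation invariance then gives $\|\mathbb E[b_0b_0^\top\mid\mathcal F_x]\|=O(1/n)$ w.h.p., so $b-(v^\top b)v$ is $x$-null.

By Lemma 7, up to an $x$-null vector, $w$ equals $a+s^{-1}G_x(b-hv)$. Hence $w-a$ is $x$-null, and the claim for $w-b$ is symmetric. In $w^\top\bar w$ we may now replace $w$ by $a$ in the first and third terms, and by $b$ in the second. This gives $Q(a,b)$. Uniformity follows by linearity. ∎

The last preliminary removes the geometric mean and the fitted variances.

**Lemma 9.** *Under Assumption 1 there are sets $I_x$ and $I_y$ of size $O_p(n^{1-\tau/2})$, determined by $(\mathcal X,\mathcal R)$ and $(\mathcal Y,\mathcal R)$ respectively, such that $\sqrt2\tilde A_{II}=R_{II}+o_p(1)$ on the complement $I$ of their union.*

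*Proof.* We may assume $\tau<1/2$. Put $E^x=\nu L_x$, $|E^x|=((E^x)^2)^{1/2}$ and $\delta=n^{-\tau/2}$. Let $I_x=\{i:|E^x|_{ii}>\delta\}$. Its size is as claimed, because $\operatorname{tr}|E^x|=O_p(n^{1-\tau})$.

For $i,j\in I$, the entry $E^x_{ij}$ is an inner product $\langle\alpha_i,\beta_j\rangle$ of vectors with squared norms at most $\delta$. Therefore $|E^x_{ij}|\le\delta$, and entrywise multiplication by $E^x_{II}$ multiplies spectral norms by at most $\delta$. Also $\sum_j(E^x_{ij})^2\le\delta\|E^x\|$ for $i\in I$.

For distinct $i,j\in I$, Taylor expansion gives, with a constant $c_p$,
$$
\begin{aligned}
\sqrt{2(n-1)p(1-p)}\,\tilde A_{ij}={}&(\mathcal X_{ij}+\mathcal Y_{ij}-2p)\{1+c_p(E^x_{ij}+E^y_{ij})\}\\
&-E^x_{ij}-E^y_{ij}+O\big((E^x_{ij})^2+(E^y_{ij})^2\big).
\end{aligned}
$$
The term with $c_p$ has norm $O_p(\delta\sqrt n)$. So does the remainder, by its row sums. The diagonal contributes $O(1)$. ∎

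### 5.1 Proof of Proposition 1

We have $\Delta(1)=2\mu^2(3-q)-(1+q)(3+q)$. For $\theta\le1$ this equals $6\theta^2-3$.

For $\theta>1$, (4) gives $\mu^2<1-q$ and $q>1-\theta^{-2}$. Hence $\Delta(1)<q^2-12q+3$, which is negative for $q\ge0.256$, and in particular for $\theta\ge1.16$.

It remains to consider $0<q\le1/3$. Put $\gamma=\theta^2q\ge q$. Then
$$
\frac{d\log\theta^2}{dq}=\frac1{\gamma\psi'(\gamma)}-\frac1q\le\frac{2-q}{(1-q)^2}.
$$
It follows that
$$
\frac d{dq}\log\frac{\mu^2(3-q)}{(1+q)(3+q)}\le\frac q{(1-q)^2}-\frac1{1+q}-\frac6{9-q^2}<0.
$$
So $\Delta(1)$ changes sign exactly once for $\theta>1$. ∎

### 5.2 Proof of Theorem 1

The bound $\sigma_1(\tilde A)\ge2-o_p(1)$ follows from Lemma 9, interlacing and the semicircle law. Suppose then that $r_0<1$, and fix $s>0$ with $r_0<2s^2<1$. We show that $\sqrt2\sigma_1(\tilde A)>z$ w.h.p. Letting $2s^2\downarrow r_0$ then proves the theorem.

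Let $\varphi$ be bounded and continuous, and equal to $(\omega-x)^{-1}$ on $[-2,2]$. For a constant $h$, put
$$
a=m_x+\frac{h-q}{\kappa(s)}\varphi(H_x)\xi_x,
$$
and define $b$ in the same way from $\mathcal Y$. By Lemma 6,
$$
v^\top a\to h,\qquad a^\top(\omega-H_x)a=\omega q-m_x^\top H_xm_x+\frac{(h-q)^2}{\kappa(s)}+o_p(1).
$$
Let $w$ be given by Lemma 8. That lemma and Lemma 6(a) show that
$$\Pi(w-m_x)\to0$$
for every projection $\Pi$ of rank at most $n^{1-c}$ determined by $(\mathcal X,\mathcal R)$.

We use this twice. Projecting onto the range of $L_x$ gives $w^\top L_xw=m_x^\top L_xm_x+o_p(1)$. Projecting onto the coordinates in $I_x$ shows that $w$ has norm $o_p(1)$ there, since $\|m_x\|_\infty\le n^{-1/2}$. The same statements hold for $y$. Therefore
$$
w^\top(z-R)w=2\omega q+\frac{2(h-q)^2}{\kappa(s)}-\frac{h^2}s-\Xi+o_p(1), \tag{8}
$$
where
$$\Xi=m_x^\top(H_x-L_x)m_x+m_y^\top(H_y-L_y)m_y.$$
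The fits enter only through $\Xi$, which does not depend on $s$ or $h$.

Apply (8) with $(s,h_+)$ and with $(-s,h_-)$, and subtract. With $\kappa_\pm=(1-q)s/(1\mp\mu s)$, we obtain
$$
w_+^\top(z-R)w_++w_-^\top(z+R)w_-\to4\omega q+\sum_\pm\Big\{\frac{2(h_\pm-q)^2}{\kappa_\pm}-\frac{h_\pm^2}s\Big\}. \tag{9}
$$
We claim that $h_\pm$ can be chosen to make this limit negative. Note that $\kappa_-\le\kappa_+$, and that $\kappa_+<2s$ is equivalent to $2\mu s<1+q$. In that case direct calculation gives
$$
\sum_\pm\frac q{2s-\kappa_\pm}-2\omega=\frac{\Delta(2s^2)}{s\{(1+q)^2-4\mu^2s^2\}}. \tag{10}
$$
There are three cases.

- If $q>0$ and $\kappa_+<2s$, the minimum of (9) is $4\omega q-\sum_\pm2q^2/(2s-\kappa_\pm)$. This is negative by (10), since $\Delta(2s^2)>0$.
- If $q>0$ and $\kappa_+\ge2s$, then (9) tends to $-\infty$ as $h_+\to\infty$.
- If $q=0$, then $\Delta(r)=(2+r)(2\theta^2r-1)$. Thus $\kappa_+>2s$, and (9) is again unbounded below.

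Both $w_\pm$ have norm $o_p(1)$ outside $I$. By Lemma 9, on the event $\sqrt2\sigma_1(\tilde A)\le z$ both quadratic forms in (9) are at least $-o_p(1)$. The probability of this event therefore tends to zero. ∎

Corollary 1 follows from Theorem 1 and Proposition 1.

### 5.3 Proof of Theorem 2

Put $e=m/\|m\|$ for $\theta>1$, and $e=0$ otherwise. For real $t$ define an ideal residual and fit by
$$
H^t=(I-ee^\top)H(I-ee^\top)+t\,ee^\top,\qquad L^t=H-H^t.
$$
For $0<s\le1/\sqrt2$, consider the condition
$$
|t|<\omega,\qquad \frac q{\omega-t}+\kappa_+<2s,\qquad \frac q{\omega+t}+\kappa_-<2s. \tag{11}
$$
At $r=(1+q)^2/(2\mu^2)$ we have $\Delta(r)=q(1-q^2)\ge0$. So $\Delta(2s^2)<0$ implies $\kappa_+<2s$. By (10), it then implies that (11) has a solution $t$.

**Lemma 10.** *Suppose that (11) holds at $s_1\le1/\sqrt2$. There are $c,\delta>0$ with the following property. Let $L_x$ and $L_y$ be measurable for $\mathcal F_x$ and $\mathcal F_y$ respectively, have bounded rank, and lie w.h.p. within $\delta$ of $L_x^t$ and $L_y^t$. Put $V=2\theta vv^\top-L_x-L_y$. Then, for each fixed $s<1/\sqrt2$ with $|s-s_1|\le\delta$, w.h.p.*
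$$\|W+(1+c)V\|\le z.$$

*Proof.* We bound the largest eigenvalue. The smallest is treated in the same way with $-s$.

We start with one network. Let $\theta>1$ and $2<\omega'<\theta+1/\theta$. W.h.p. the matrix $\omega'-H$ has exactly one negative eigenvalue, and (6) gives $e^\top(\omega'-H)^{-1}e<0$. Hence $\omega'-H$ is positive definite on $e^\perp$. So for every $\theta$ we have $\|H^t\|\le\max(2,|t|)+o_p(1)$.

By Lemma 6(a), $(H^t)^j\xi=H^j\xi+o_p(1)$ for each $j$, while $H^tm=tm$. Thus
$$v^\top(\omega-H^t)^{-1}v\to\frac q{\omega-t}+\kappa_+.$$
The inequalities in (11) are strict. So there is $c_0>0$ such that, for $s$ near $s_1$, w.h.p.
$$\omega-H^t-vv^\top/(2s)\succeq c_0I.$$
Put $V_x^t=\theta vv^\top-L_x^t$, so that $H_x^t=W_x+V_x^t+o_p(1)$. For a small constant $c$, w.h.p.
$$
\omega-W_x-(1+3c)V_x^t-vv^\top/(2s)\succeq0. \tag{12}
$$

Let $\mathcal U_x$ be the span of $v$, $m_x$ and $H_xm_x$. It contains the range of $V_x^t$. For $\theta>1$, Lemma 6 shows that the Gram determinant of these vectors tends to $(1-q)q^2(1-\theta\mu)$, which is positive by (4). For $\theta\le1$ the space is spanned by $v$. In both cases $G_x\mathcal U_x$ has a well-conditioned basis of regular vectors.

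Given any unit vector $w$, let $a\in G_x\mathcal U_x$ be the vector with $a-w\perp\mathcal U_x$, and define $b$ likewise. Their norms are uniformly $O_p(1)$, and $v^\top a=v^\top b=v^\top w=:h$. Let $\bar w$ be as in Lemma 8. Then $w^\top\bar w=Q(a,b)$ exactly, and $\bar w^\top G\bar w=Q(a,b)+o_p(1)$ uniformly in $w$. Since $z-W$ is positive definite w.h.p.,
$$
w^\top(z-W)w\ge2w^\top\bar w-\bar w^\top G\bar w=Q(a,b)-o_p(1).
$$
By (12) and its analogue for $y$,
$$Q(a,b)\ge(1+3c)(a^\top V_x^ta+b^\top V_y^tb)=(1+3c)\,w^\top(V_x^t+V_y^t)w.$$
Hence $(1+2c)(V_x^t+V_y^t)\preceq z-W$ w.h.p.

Finally, let $\Pi$ project onto the range of $L_x^t-L_x$. Lemma 7 gives $\|\Pi G\Pi\|\le(\omega-2)^{-1}+o_p(1)$, and $\omega\ge3/\sqrt2$. So w.h.p.
$$L_x^t-L_x\preceq\delta\Pi\preceq9\delta(z-W),$$
and likewise for $y$. Taking $\delta$ small gives $(1+c)V\preceq z-W$. ∎

**Lemma 11.** *For all $t$ and $\delta>0$, the parameters in Section 2.2 can be chosen, with $\epsilon>0$, so that $\|L_x-L_x^t\|\le\delta$ w.h.p. The entries of $\widehat P^x-pJ$ are uniformly $O_p(n^{-1/2})$.*

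*Proof.* For $\theta\le1$ we have $L_x=o_p(1)$ and $L_x^t=0$, and the bound on the entries is immediate. Let $\theta>1$, and first take $\epsilon=0$. Below, $\eta$ denotes an error that can be made arbitrarily small w.h.p., by taking $k$ large and then the partition fine.

By (2) and (7), $m$ is within $\eta$ of $\tanh(\theta f^k)/\sqrt n$, and $Hm$ is within $\eta$ of $f^k/\sqrt n+\mu m$. The empirical law of $f^k$ converges together with its second moment. So both $m$ and $Hm$ are within $\eta$ of the range of $\Pi$. Hence $\|L^0-\Pi L^0\Pi\|\le C\eta$ and $\|\hat e\hat e^\top-ee^\top\|\le C\eta$.

Take $\varphi_k=\varphi$ in Lemma 3, with $\varphi$ smooth and bounded. Gaussian integration by parts gives
$$
\frac1n\varphi(f^k)^\top H\varphi(f^k)\to\theta\big(\mathbb E[U_{k+1}\varphi(F_k)]\big)^2+\frac2{q_k}\mathbb E[Z_k\varphi(F_k)]\,\mathbb E[U_k\varphi(F_k)].
$$
Here $U_{k+1}=\tanh(\theta F_k)=\mathbb E[\mathsf g\mid F_k]$ refers to iteration (2). By $L^2$ approximation the formula extends to step functions. By polarization it holds uniformly on the unit ball of the range of $\Pi$. With (7), it gives
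$$|u^\top Hu|\le C(|u^\top m|+\eta)$$
for unit vectors $u$ in that range. Applying this to $u-(e^\top u)\Pi e$ shows that $\|\Pi H^0\Pi\|\le C\eta$. Thus $\|\Pi H\Pi-L^0\|\le C\eta$, as required.

For $\epsilon>0$, apply this argument to $\mathcal X^-$, and mark the corresponding objects by a minus sign. We have $\|H^--H\|\le C\sqrt\epsilon$ w.h.p. Lemma 6(a) gives $\|m^--m\|^2\to q-q^-$, which is small for small $\epsilon$. This proves the first claim.

Each class has size of order $n$ w.h.p., and the fit before truncation differs from $pJ$ by $O_p(\sqrt n)$ in norm. This gives the bound on the entries. In particular, the truncation is inactive w.h.p. ∎

To prove Theorem 2, choose $s$ with $2s^2$ slightly smaller than $r_0\wedge1$, and choose $t$ satisfying (11). Lemmas 10 and 11 and convexity of the norm give $\|R\|\le z+o_p(1)$. For these fits $|E^x|_{ii}=O_p(n^{-1/2})$, so the sets in Lemma 9 are empty w.h.p. Hence $\sigma_1(\tilde A)\le z/\sqrt2+o_p(1)$, and $z/\sqrt2$ is arbitrarily close to $\rho(\theta)$. ∎

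### 5.4 Proof of Theorem 3

By Proposition 1, $\Delta(1)<0$, so (11) has a solution $t$ at $s_1=1/\sqrt2$. With $t=0$, condition (11) is exactly (3). If $\theta\ge1.18$, then (4) gives $q>0.28$ and $\mu^2<1-q$, which imply (3). Fix fits as in Lemmas 10 and 11.

Let $\tilde A^*$ be defined like $\tilde A$, with $P$ in place of $\widehat P$. Both of its extreme eigenvalues have the stated $TW_1$ limits ([8]; [9], Lemma 1).

Because $p=1/2$, the variance $P_{ij}(1-P_{ij})$ is a constant, and $\widehat P_{ij}(1-\widehat P_{ij})=1/4+O_p(n^{-1})$ uniformly. Both $P$ and $\widehat P$ are constant on the blocks of the common refinement of the true and the two fitted partitions. This refinement has a bounded number of cells. Therefore
$$
\tilde A=\tilde A^*+V^*+O_p(n^{-1}),
$$
where $V^*$ is a scalar multiple of $P-\widehat P$ and $\sqrt2V^*=V+o_p(1)$. Since $\sqrt2\tilde A^*=W+o_p(1)$, Lemma 10 with $s\uparrow1/\sqrt2$ gives
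$$
\|\tilde A^*+(1+c)V^*\|\le2+o_p(1). \tag{13}
$$
Write $V^*=UV_0U^\top$, where the columns of $U$ are the normalized indicators of the cells. The matrix $U$ is measurable with respect to $\mathcal G=\sigma(g,\mathcal X^-,\mathcal Y^-)$. For the one-block fit we generate $\mathcal X^-$ and $\mathcal Y^-$ with $\epsilon=1/2$, only for use in the proof.

**Lemma 12.** *Let $u$ be a $\mathcal G$-measurable unit vector, and let $\pi_u$ be the spectral measure of $\tilde A^*$ at $u$. There are constants $C,\eta_0>0$ such that w.h.p.*
$$\pi_u([2-\eta,\infty))\le C\eta^{3/2}\qquad\text{for all }n^{-0.49}\le\eta\le\eta_0.$$

*Proof.* Put $A=\mathbb E[\tilde A^*\mid\mathcal G]$ and $d=\epsilon(2-\epsilon)$. Given $\mathcal G$, the entries of $\tilde A^*-A$ above the diagonal are independent, with variances $d(1+O(n^{-1/2}))/n$. Rescale them to variance $d/n$, and add an independent diagonal with entries $\pm\sqrt{2d/n}$. The resulting matrix $N$ satisfies
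$$\|A+N-\tilde A^*\|=O_p(n^{-1/2}).$$
Given $g$, the matrix $A$ has independent centred entries. Its spectral distribution tends to the semicircle law of variance $1-d$, and $\|A\|\to2\sqrt{1-d}<2-d$.

We verify the hypotheses of Lemma 4, conditionally on $\mathcal G$. For $\zeta$ in a small disc around $2-d$ and $a$ in the spectrum of $A$, let $F(a,\zeta)=(a-\zeta)^{-1}+O(1/n)$ be the bounded root of
$$1+(\zeta-a+dF/n)F=0.$$
If $\operatorname{Im}\zeta>0$, then $M=F(A,\zeta)$ has positive imaginary part and solves (5) at
$$\mathsf z_n(\zeta)=\zeta-\frac dn\operatorname{tr}F(A,\zeta).$$
The functions $\mathsf z_n$ are analytic, real on the real axis, and converge uniformly. Under the parametrization $\zeta=1/s+(1-d)s$, their limit is $s+1/s$. This limit has a nondegenerate minimum, equal to $2$, at $\zeta=2-d$.

Hence $\mathsf z_n$ has a nondegenerate real critical point nearby, with critical value $z_*\to2$. Inverting $\mathsf z_n$ near this point shows that $z_*$ is a square-root right edge, that $M$ is bounded nearby, and that $\|\operatorname{Im}M\|\le C|\mathsf z-z_*|^{1/2}$.

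Lemma 4 now applies. Since $\lambda_1(A+N)=2+O_p(n^{-1/2})$, it gives $z_*=2+O_p(n^{-1/2})$. It also gives, in the stated range of $\eta$,
$$
\|(A+N-z_*-i\eta)^{-1}u\|^2=\eta^{-1}\operatorname{Im}\,u^\top(A+N-z_*-i\eta)^{-1}u\le C\eta^{-1/2}.
$$
The matrices $A+N-z_*$ and $\tilde A^*-2$ differ by $o_p(n^{-0.49})$. By the resolvent identity, the same bound holds for $\|(\tilde A^*-2-i\eta)^{-1}u\|^2$. Thus $\pi_u([2-\eta,2+\eta])\le C\eta^{3/2}$, and w.h.p. there is no spectrum above $2+\eta$. ∎

Put $\Gamma(x)=U^\top(x-\tilde A^*)^{-1}U$ and $x_n=\lambda_1(\tilde A^*)+n^{-0.7}$, and fix a small $\beta>0$. We compare $\Gamma(x_n)$ with $\Gamma(2+\beta)$, applying Lemma 12 to each column of $U$.

Eigenvalues above $2-n^{-0.49}$ contribute $O_p(n^{0.7-0.735})=o_p(1)$. An eigenvalue at distance $\eta\ge n^{-0.49}$ below $2$ contributes at most $C\beta/\{\eta(\eta+\beta)\}$ times its weight. Summing over dyadic values of $\eta$ gives
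$$
\|\Gamma(x_n)-\Gamma(2+\beta)\|\le C\sqrt\beta+o_p(1),
$$
with $C$ independent of $\beta$.

By (13), w.h.p. $(1+c)V_0\preceq\Gamma(2+\beta)^{-1}$. Also $\Gamma(2+\beta)\succeq I/5$ w.h.p. For small enough $\beta$ it follows that $V_0\prec\Gamma(x_n)^{-1}$, that is,
$$\lambda_1(\tilde A^*+V^*)<x_n\quad\text{w.h.p.}$$
Conversely, testing on the leading eigenvector of $\tilde A^*$ and using Lemma 12 gives
$$\lambda_1(\tilde A^*+V^*)\ge\lambda_1(\tilde A^*)-O_p(n^{-0.735}).$$
Therefore $\lambda_1(\tilde A)=\lambda_1(\tilde A^*)+o_p(n^{-2/3})$. The same argument applies to $-\tilde A$. This proves both limits, and a union bound gives the claim on the type I error. ∎
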